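# Three Chores Make Leontief Markets Hard: Competitive Equilibria for Negative Mixed Manna

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garg, Hoefer, McGlaughlin and Schmalhofer showed that a few chores can make a hard market easy. With separable piecewise-linear concave utilities for goods, competitive equilibria are computable in polynomial time once a constant number of linear chores outweighs the goods. We ask whether a few chores can also make an easy market hard. We answer this for Leontief utilities, whose equilibria without chores solve a convex program. Consider negative instances, those in which the chores outweigh the goods, with Leontief goods and linear chores. With at most two chores, an exact equilibrium can be computed in polynomial time. With three chores, computing an $\varepsilon$-approximate equilibrium for $\varepsilon$ given in binary is CLS-complete. Hardness holds even if incomes are equal and every agent needs at most three goods. High precision is essential: for equal incomes and any number of chores, there is an algorithm polynomial in the input size and $1/\varepsilon$.

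## 1 Introduction

Competitive equilibrium from equal incomes is a standard rule for dividing items among agents, because its allocations are envy-free and Pareto-optimal. Bogomolnaia et al. [4] extended the rule to *mixed manna*, where some items are goods and others are chores that somebody must do. For concave homogeneous utilities, they showed that its behavior depends on which kind of item prevails. In *positive* instances, equilibria solve a convex program. In *negative* instances, agents have to earn money on balance, and the set of equilibria can be disconnected.

This suggests that negative instances are the harder ones. Garg, Hoefer, McGlaughlin and Schmalhofer [16] found a setting in which the opposite holds. For separable piecewise-linear concave (SPLC) utilities, dividing goods is PPAD-hard [11]. Yet in a negative instance with a constant number of linear chores, all equilibria can be computed in polynomial time. The reason is that every agent does some chore, so a constant number of wages determines what money is worth to each agent.

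This reduction in dimension does not depend on separability. One might therefore expect a few dominant chores to be harmless, at least for goods that are easy to divide on their own. We test this expectation: *Can a constant number of linear chores turn an easy goods market into a hard one, and if so, how many chores does it take?*

The natural test case is Leontief utilities, where each agent needs goods in fixed proportions. These utilities are piecewise linear and homogeneous, but not separable. Without chores, convex programming finds an equilibrium to precision $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$ [12]. Without goods, a constant number of linear chores can be divided in polynomial time [7]. So both parts of the market are easy in isolation.

### 1.1 Contribution and Outline

We show that it takes exactly three chores, unless all problems in CLS are solvable in polynomial time. All results concern negative instances with Leontief utilities for goods and linear disutilities for chores. The numbers of agents and goods are unrestricted.

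Section 2 introduces the model and describes equilibria by welfare weights. Section 3 gives a polynomial-time algorithm that finds one exact, rational equilibrium when there are at most two chores.

Our main result is in Sect. 4. With three chores, it is CLS-hard to compute an $\varepsilon$-approximate equilibrium, where $\varepsilon$ is encoded in binary. This holds even if incomes are equal and every agent needs at most three goods. Hence the algorithm of [16] is unlikely to extend to complementary goods, even if only one equilibrium is required. The main tool is a linear program of polynomial size whose value, as a function of two parameters, approximates a fixed quadratic plus a small multiple of any given efficiently computable smooth function.

In Sect. 5 we show that the approximation problem lies in CLS for any number of chores, so the hardness result is tight. For equal incomes we also obtain a running time polynomial in the input size and $1/\varepsilon$.

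### 1.2 Further Related Work

For chores with SPLC disutilities, computing an equilibrium is PPAD-hard [8]. For linear chores the problem lies in PPAD $\cap$ PLS [9], which equals CLS [14], and approximation schemes are known [5,10]. The concave program in Sect. 2.3 and the local search in Sect. 5 adapt those of Chaudhury, Kroer, Mehta and Nan [10] to Leontief goods.

Closest to our work, Liu et al. [19] and Kroer, Mehta and Nan [18] recently proved that markets with linear chores are CLS-complete. Their reductions use unequal incomes and a growing number of chores. By [7,16], the number of chores must grow as long as goods are absent or SPLC. Our reduction uses three chores and equal incomes. Its pattern of chore disutilities, and the second-order expansion used to analyze it, are those of the "basic market" in [19]. The new task is to make the goods carry the entire hard instance while only two wage ratios vary.

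We reduce from finding a KKT point of a smooth function on the unit square [14]. KKT points of box-constrained quadratic programs are CLS-complete as well [15], even with only two negative eigenvalues [21]. The latter result also confines nonconvexity to two dimensions, but we do not rely on it. Splitting a grid into residue classes, so that Boolean circuits can be evaluated reliably, appears in [15]. Approximating a square by repeated folding goes back to [3,20], see also [2], and both [18] and [19] use compact approximations of squares.

## 2 Preliminaries

### 2.1 Fair Division with Mixed Manna

There is a set $N=[n]$ of agents, a set $M^+$ of goods and a set $M^-$ of chores. Each item is divisible and has unit supply. An allocation $x\ge0$ is *feasible* if it assigns every item completely. Agent $i$ has a nonzero rational vector $a_i\ge0$ indexed by the goods, and rational disutilities $d_{ik}>0$. Her utility is

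$$u_i(x_i)=\min_{j\in M^+:\,a_{ij}>0}\frac{x_{ij}}{a_{ij}}-\sum_{k\in M^-}d_{ik}x_{ik}.$$

She *needs* good $j$ if $a_{ij}>0$. Following [4,16], the instance is *negative* if no feasible allocation gives all agents nonnegative utility.

### 2.2 Competitive Equilibrium

In a negative instance, agent $i$ has a budget $-b_i<0$. We call $b_i$ her *requirement* and put $B=\sum_i b_i$. Goods have prices $p_j$ and chores have wages $q_k$. The *cost* of a bundle is $\sum_jp_jx_{ij}-\sum_kq_kx_{ik}$.

**Definition 1.** *A triple $(x,p,q)$ is a* competitive equilibrium (CE) *if $x$ is feasible, and each $x_i$ costs $-b_i$ and maximizes $u_i$ among all nonnegative bundles of cost at most $-b_i$. For $0<\varepsilon<1$, it is an* $\varepsilon$-CE *if it is a CE for some requirements $b_i'\in[(1-\varepsilon)b_i,(1+\varepsilon)b_i]$.*

*Equal incomes* means $b_i=1$ for all $i$. As in the stronger approximation notion of [5], markets clear exactly in an $\varepsilon$-CE, and only budgets are perturbed.

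### 2.3 Optimal Bundles and Weights

For weights $\lambda\in\mathbb R^n_{\ge0}$, the largest weighted utility obtainable from the goods is

$$W(\lambda)=\max\Big\{\lambda\cdot y: y\ge0,\ \sum_ia_{ij}y_i\le1\ \forall j\Big\}=\min\Big\{\sum_jp_j: p\ge0,\ a_i\cdot p\ge\lambda_i\ \forall i\Big\}.\tag{1}$$

The function $W$ is convex, nondecreasing and homogeneous. The minimum of $-\sum_i\lambda_iu_i(x_i)$ over feasible allocations is

$$h(\lambda)=\sum_k\min_i\lambda_id_{ik}-W(\lambda).$$

By the minimax theorem, the instance is negative if and only if $h(\lambda)>0$ for some $\lambda\ge0$. Equivalently, the set $\Lambda=\{\lambda\ge0:h(\lambda)\ge B\}$ is nonempty. This set is the projection of the pointed polyhedron $P$ of all $(\lambda,p,q)$ with

$$p\ge0,\qquad \lambda_i\le a_i\cdot p,\qquad q_k\le\lambda_id_{ik},\qquad \sum_kq_k-\sum_jp_j\ge B.\tag{2}$$

In particular, negativity can be tested by linear programming. On $P$ we have $\lambda_i\ge\ell:=B/\max_{i'}\sum_kd_{i'k}>0$ for all $i$. For $\lambda>0$, the first three groups of constraints in (2) imply

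$$\lambda_iu_i(x_i')\le\text{cost of }x_i'\qquad\text{for every bundle }x_i'.\tag{3}$$

**Proposition 1.**

*(a) Let $(x,p,q)$ be a CE, and define its* weights *by $\lambda_i=\max_kq_k/d_{ik}$. Then $\lambda>0$, $h(\lambda)=B$, and $h(\lambda')\le\sum_ib_i\lambda_i'/\lambda_i$ for all $\lambda'\ge0$.*

*(b) Let $\omega>0$ be rational, and let a rational $\lambda$ minimize $\omega\cdot\lambda$ over $\Lambda$. Then a CE for the requirements $b_i'=B\omega_i\lambda_i/(\omega\cdot\lambda)$ can be computed in polynomial time.*

*Proof.* (a) We have $p\ge0$, since a good with a negative price would finance unbounded utility. Agent $i$ therefore maximizes $y_i-\sum_kd_{ik}x_{ik}$ subject to $(a_i\cdot p)y_i-\sum_kq_kx_{ik}\le-b_i$ and nonnegativity. An optimal dual multiplier $\mu_i\ge0$ satisfies $\mu_i\,a_i\cdot p\ge1$ and $\mu_iq_k\le d_{ik}$, where the latter is tight if $x_{ik}>0$. Her utility is $-\mu_ib_i$.

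She does some chore because $b_i>0$. Hence $\lambda_i=1/\mu_i>0$ and $u_i(x_i)=-b_i/\lambda_i$, which gives the upper bound on $h(\lambda')$. The total cost of all items is $-B$, so summing (3) over any feasible allocation gives $h(\lambda)\ge B$.

(b) Extend $\lambda$ to a point $(\lambda,p,q)\in P$, and solve the dual of $\min_P\omega\cdot\lambda$. We obtain $x_{ik},y_i,\theta\ge0$ with

$$\omega_i=\sum_kd_{ik}x_{ik}-y_i,\qquad\sum_ix_{ik}=\theta,\qquad\sum_ia_{ij}y_i\le\theta,\qquad\theta B=\omega\cdot\lambda>0.$$

Give agent $i$ the chores $x_{ik}/\theta$ and the goods $a_iy_i/\theta$. By complementary slackness, this bundle attains equality in (3). It thus costs $-\lambda_i\omega_i/\theta=-b_i'$ and is optimal for that budget. Leftover goods have price zero and can be assigned arbitrarily. $\square$

**The Potential.** Define the strictly concave function $\varphi(\lambda)=\sum_ib_i\log\lambda_i$. Call $\lambda\in\Lambda$ *stationary* if $\nabla\varphi(\lambda)\cdot(\lambda'-\lambda)\ge0$ for all $\lambda'\in\Lambda$. Proposition 1(b) with $\omega_i=b_i/\lambda_i$ turns every rational stationary point into an exact CE.

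## 3 Two Chores

With two chores there is only one wage ratio. We locate an equilibrium ratio by bisection, without enumerating the linear pieces of $W$.

**Theorem 1.** *In a negative instance with Leontief goods and at most two linear chores, a rational CE exists for all positive rational requirements, and one can be computed in polynomial time.*

*Proof.* A single chore can be split into two identical halves, which receive equal wages in every CE. So assume there are two chores. For $t\in[0,1]$ put

$$\lambda_i(t)=\max\Big\{\frac{1-t}{d_{i1}},\frac t{d_{i2}}\Big\},\qquad H(t)=1-W(\lambda(t)).$$

The function $H$ is concave and piecewise linear, so $I=\{t:H(t)>0\}$ is an interval. For $t\in I$, let $\bar\lambda(t)=B\lambda(t)/H(t)$ and $\psi(t)=\varphi(\bar\lambda(t))$. Since $h(\lambda(t))\ge H(t)$, we have $\bar\lambda(t)\in\Lambda$. Outside $I$ put $\psi=+\infty$. Then $\psi$ is continuous as a map into $(-\infty,+\infty]$.

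Conversely, given $\lambda\in\Lambda$, let $q_k=\min_i\lambda_id_{ik}$ and $t=\tau(\lambda):=q_2/(q_1+q_2)$. Then $\lambda\ge(q_1+q_2)\lambda(t)$, and so $B\le h(\lambda)\le(q_1+q_2)H(t)$. It follows that

$$\tau(\lambda)\in I\qquad\text{and}\qquad\varphi(\lambda)\ge\psi(\tau(\lambda)).\tag{4}$$

In particular, we can compute a point $t^\circ\in I$.

**Directions.** A point $t\in I$ *points right* if $\psi$ has a negative right derivative at $t$. It *points left* if $\psi$ has a positive left derivative at $t$. A point outside $I$ points towards $t^\circ$.

Suppose that $t\in I$ and that chore 2 attains the maximum in $\lambda_i(t)$ for no agent. For $s$ near $t$ we then have

$$\bar\lambda(s)=\frac{B\lambda(0)}{(1-s)^{-1}-W(\lambda(0))},$$

so $t$ points right. The symmetric statement holds for chore 1. In particular, $0$ points right and $1$ points left.

If $t$ points neither way, each chore therefore attains the maximum for some agent, and $\tau(\bar\lambda(t))=t$. Move from $\bar\lambda(t)$ by a step $s$ towards any point of $\Lambda$. This changes $\tau$ by $O(s)$. By (4) and the signs of the one-sided derivatives of $\psi$, it decreases $\varphi$ by at most $o(s)$. Hence $\bar\lambda(t)$ is stationary.

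**Bisection.** Maintain an interval whose left end points right and whose right end points left. Halve it repeatedly, and stop if the midpoint points neither way. On each such interval, $\psi$ attains a finite minimum at an interior point $t^*$, which points neither way.

We claim that $t^*$ is a breakpoint of $H$ or of some $\lambda_i$. Otherwise, near $t^*$ the curve $\bar\lambda$ runs along a line. It is injective there, since one $\lambda_i$ increases and another decreases. Strict concavity of $\varphi$ then rules out a local minimum at $t^*$.

Each breakpoint of $H$ is the $t$-coordinate of a vertex of the polyhedron

$$\{(t,p):0\le t\le1,\ p\ge0,\ d_{i1}\,a_i\cdot p\ge1-t,\ d_{i2}\,a_i\cdot p\ge t\ \ \forall i\}.$$

So all breakpoints are rationals with denominator at most some computable $\Delta$ of polynomial encoding length. This lets us compute one-sided derivatives from two nearby evaluations of $H$. Once the interval is shorter than $\Delta^{-2}$, the point $t^*$ is the only such rational in it, and continued fractions recover it. $\square$

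## 4 Three Chores

We now prove the main result.

**Theorem 2.** *Computing an $\varepsilon$-CE, with $\varepsilon$ given in binary, is CLS-hard for negative instances with Leontief goods and three linear chores. This holds even if incomes are equal and every agent needs at most three goods.*

Let $X=[0,1]^2$. We reduce from the following promise problem.

**Theorem 3 (Fearnley et al. [14]).** *The following problem is CLS-hard. The input consists of rationals $0<\varepsilon_0\le1\le L$ and well-behaved arithmetic circuits for a continuously differentiable function $f:X\to\mathbb R$ and its gradient. Both $f$ and $\nabla f$ are promised to be $L$-Lipschitz. The task is to find an* $\varepsilon_0$-KKT point, *that is, $z\in X$ such that for $k=1,2$,*

$$z_k<1\ \Rightarrow\ \partial_kf(z)\ge-\varepsilon_0,\qquad z_k>0\ \Rightarrow\ \partial_kf(z)\le\varepsilon_0.$$

The only property of well-behaved circuits that we use is that they can be evaluated at rational points in polynomial time.

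The plan is as follows. There will be three equally large groups of agents, with weights proportional to $1+\rho z_1$, $1+\rho z_2$ and $1$ for a tiny $\rho$. Equilibria are then KKT points for maximizing the ratio of $h$ to the geometric mean of these weights. We have

$$3\big((1+\rho z_1)(1+\rho z_2)\big)^{1/3}=3+\rho(z_1+z_2)-\frac{\rho^2}6Q(z)+O(\rho^3),$$

where

$$Q(z)=z_1^2+z_2^2+(z_1-z_2)^2.$$

We design the goods so that $W$ is, up to affine terms, very close to $Q+\delta f$ for a small $\delta>0$. The two copies of $Q$ cancel, and $f$ is left to determine the equilibria.

### 4.1 Linear Programs for Smooth Functions

An *LP model* on a polytope $Y$ is a rational linear program $\min\{t:(z,t,\xi)\in R\}$ with parameter $z$, whose value $F(z)$ is finite for all $z\in Y$. It has *error* $\gamma$ for a function $g$ if $|F-g|\le\gamma$ on $Y$. We call a family of functions *representable* if a model of error $\gamma$ can be computed in time polynomial in the encoding lengths of the function and of $\gamma$.

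Representability is preserved by nonnegative linear combinations, maxima, affine substitutions, addition of affine functions, and minimization over some of the arguments subject to linear constraints.

**Folding.** Fix an integer $r$. A *folding* of $w_0\in[-1,1]$ is a vector $w=(w_0,\dots,w_r)\in[-1,1]^{r+1}$ with slacks

$$\sigma_s:=w_s-(2|w_{s-1}|-1)\ge0,\qquad s=1,\dots,r.$$

The foldings form a polytope $\Omega$ with $O(r)$ inequalities. The *exact* folding $w^*$ of $w_0$ has all slacks equal to zero. Since $(w_s+1)^2-4w_{s-1}^2=\sigma_s(\sigma_s+4|w_{s-1}|)$, telescoping gives

$$T(w):=\sum_{s=1}^r4^{-s}(2w_s+1)+4^{-r}w_r^2=w_0^2+\sum_{s=1}^r4^{-s}\sigma_s(\sigma_s+4|w_{s-1}|).\tag{5}$$

**Lemma 1.** *Let $g$ be a convex function on a square. Suppose the square is covered by a constant number of rational polygons, and on each of them $g$ is a rational polynomial of degree at most two. Then $g$ is representable.*

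*Proof.* By (5), minimizing the affine part of $T$ over the foldings of $w_0$ gives $w_0^2$ up to error $4^{-r}$. A convex rational quadratic is an affine function plus a nonnegative rational combination of squares of rational linear forms. So it is representable.

Take a model of error $\gamma$ on each full-dimensional polygon. Using Cramer's rule, bound its variables without changing its value. The convex hull of the resulting sets of pairs $(z,t)$ has an extended formulation of polynomial size [1]. Its value at $z$ is at most $g(z)+\gamma$. The value is at least $g(z)-\gamma$ because the set $\{(z,t):t\ge g(z)-\gamma\}$ is convex. $\square$

**A Bump.** We use the Zwart–Powell box spline [6]. Let $\Diamond=\{z:|z_1|+|z_2|\le1\}$. Let $Z(z)$ be half the area of the intersection of $\Diamond$ with the axis-parallel unit square centered at $z$. Let $\chi(z)$ be half the length of the intersection of $\Diamond$ with the vertical unit segment centered at $z$. With $e_1,e_2$ denoting the unit vectors, we have

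$$\partial_1Z(z)=\chi(z+\tfrac12e_1)-\chi(z-\tfrac12e_1),\qquad\sum_{v\in\mathbb Z^2}\chi(z-v)=\sum_{v_1\in\mathbb Z}\max\{0,1-|z_1-v_1|\}=1.\tag{6}$$

The function $\chi$ is continuous and piecewise linear, with values in $[0,\frac12]$, $|\partial_1\chi|\le1$ and $|\partial_2\chi|\le\frac12$. It vanishes unless $|z_1|<1$ and $|z_2|<\frac32$.

The function $Z$ is invariant under sign changes and under exchanging the coordinates. It has values in $[0,\frac12]$ and vanishes unless $\|z\|_\infty<\frac32$. By (6), it is continuously differentiable and piecewise quadratic, with finitely many rational pieces. Its partial derivatives are at most $\frac12$ in absolute value, and its Hessian has norm at most $3$ on every piece.

The next lemma is the heart of the reduction. It lets a Boolean circuit switch exponentially many bumps on and off. Let $r\ge2$, $G=2^r$ and $V=\{-1,\dots,G+1\}^2$.

**Lemma 2.** *Let $o\in\{0,1,2,3\}^2$, and let $S\subseteq\{v\in V:v\equiv o\pmod 4\}$ be given by a Boolean membership circuit. One can compute $\delta_0\in(0,G^{-5}]$ in polynomial time such that, for rational $0<\delta\le\delta_0$, the function*

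$$\frac{z_1^2+z_2^2}4+\delta\sum_{v\in S}Z(Gz-v)$$

*is representable on $X$. Here $r$ is given in unary.*

*Proof.* For $z\in X$ put

$$w_0=\frac{Gz_1-o_1-2}{2G},\qquad w_0'=\frac{Gz_2-o_2-2}{2G}.$$

Both numbers lie in $[-1,1]$, and $w_0^2+w_0'^2$ differs from $(z_1^2+z_2^2)/4$ by an affine function. Let $w^*,w'^*$ be their exact foldings. On $\Omega\times\Omega$ define $\zeta(w,w')=Z(2w_r,2w_r')$.

Split $[-1,1]$ into $G$ equal intervals. Exact folding maps each of them affinely onto $[-1,1]$. In the coordinates $Gz$, products of these intervals are the squares $v+[-2,2]^2$ with $v\equiv o\pmod4$. If $Gz$ lies in the square with center $v$, then

$$(2w_r^*,2w_r'^*)=\big(\pm(Gz_1-v_1),\pm(Gz_2-v_2)\big).$$

Hence the sum of bumps in the lemma equals $\zeta(w^*,w'^*)$ if $v\in S$, and it equals $0$ otherwise.

**Evaluating the Circuit.** Call $z$ *active* if $\zeta(w^*,w'^*)>0$. For active $z$ we have $|w_r^*|\le\frac34$. For $s<r$, the map taking $w_s^*$ to $w_r^*$ is $2^{r-s}$-Lipschitz and sends $0$ to $\pm1$. The same applies to $w'^*$, so

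$$|w_s^*|,\ |w_s'^*|\ge\mu:=2^{-r-2}\qquad\text{for }0\le s<r.\tag{7}$$

The signs of these $2r$ numbers determine $v$ in polynomial time: undo the folds, starting from $w_r=w_r'=0$. Pushing negations to the inputs, we obtain a circuit with a polynomial number $c$ of binary AND and OR gates that tests whether $v\notin S$. Its inputs are the literals "$\pm w_s^*>0$" and "$\pm w_s'^*>0$".

Replace the literal "$\pm w_s^*>0$" by the affine function

$$\frac{w_{s+1}+1\pm2w_s}{4\mu},$$

and likewise for $w'$. Replace AND by minimum and OR by addition. Call the resulting function $\nu(w,w')$. It is concave and nonnegative on $\Omega\times\Omega$, and it is $2^c/\mu$-Lipschitz in the maximum norm. The function $-\nu$ has an exact LP model with one variable per gate, bounded above by both inputs or by their sum.

At the exact foldings of an active point, false literals have value $0$. True literals have value at least $1$ by (7). By induction over the gates, $\nu(w^*,w'^*)=0$ if $v\in S$, and $\nu(w^*,w'^*)\ge1$ otherwise.

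**The Model.** Set $\delta_0=2^{-5r-c-4}$ and

$$\Phi(w,w')=T(w)+T(w')+\delta\max\{0,\ \zeta(w,w')-\nu(w,w')\}.$$

Up to an affine term, $\Phi$ is the maximum of $4^{-r}(w_r^2+w_r'^2)$ and

$$\big[4^{-r}(w_r^2+w_r'^2)+\delta\zeta\big]-\delta\nu.$$

The bracket is a continuously differentiable, piecewise quadratic function of $(w_r,w_r')$. It is convex because $12\delta\le2\cdot4^{-r}$. By Lemma 1, $\Phi$ is representable. It remains to prove that, over the foldings of $w_0$ and $w_0'$,

$$\min\Phi=w_0^2+w_0'^2+\delta\sum_{v\in S}Z(Gz-v).\tag{8}$$

The exact foldings attain the right-hand side. This follows from $\nu\ge0$ if $z$ is inactive, and from the values of $\nu$ and $\zeta\le\frac12$ if $z$ is active. If the sum of bumps is zero, the lower bound follows from (5).

So let $z$ be active with $v\in S$. For a folding $w$ of $w_0$ sufficiently close to $w^*$, (5) and (7) give $T(w)-w_0^2\ge2\mu\,4^{-r}\sum_s\sigma_s$. From $|w_s-w_s^*|\le2|w_{s-1}-w_{s-1}^*|+\sigma_s$ we get $\|w-w^*\|_\infty\le2^r\sum_s\sigma_s$. Thus

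$$T(w)\ge w_0^2+2^{-4r-1}\|w-w^*\|_\infty.\tag{9}$$

Since $T$ is convex and $T(w^*)=w_0^2$, inequality (9) extends to all foldings of $w_0$. The same holds for $w'$.

The function $\zeta-\nu$ is $2^{r+c+3}$-Lipschitz, and $\delta\,2^{r+c+3}\le2^{-4r-1}$. By (9), moving away from the exact foldings increases $T(w)+T(w')$ at least as much as it decreases the last term of $\Phi$. This proves (8). $\square$

We now assemble $f$ from bumps, one residue class and one binary digit at a time.

**Proposition 2.** *Given $f$ as in Theorem 3 and a rational $\eta>0$, one can compute in polynomial time a rational $\delta\in(0,1]$ and a description of a continuously differentiable function $\tilde f$ such that, on $X$,*

- *$\|\nabla\tilde f-\nabla f\|_\infty\le\eta$ and $0\le\delta\tilde f\le\frac12$, and*
- *$z_1^2+z_2^2+\delta\tilde f(z)$ is representable.*

*Proof.* Let $G=2^r$ be the least power of two with $G\ge\max\{4,(4L+1)/\eta\}$. For $v\in V$ put $s_v=(v+(1,1))/(G+2)\in X$. Let $c_v\in[0,6L]$ be the number $(1+2/G)(f(s_v)-f(0)+2L)$, rounded down to a multiple of $G^{-2}$. Define

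$$\tilde f(z)=\sum_{v\in V}c_vZ(Gz-v).$$

By (6), for $z\in X$,

$$\partial_1\tilde f(z)=\sum_vG(c_{v+e_1}-c_v)\,\chi(Gz-v-\tfrac12e_1).$$

This is a convex combination, and every term with positive weight has $v,v+e_1\in V$. By the mean value theorem, $G(c_{v+e_1}-c_v)$ is within $1/G$ of $\partial_1f(y)$ for some $y$ between $s_v$ and $s_{v+e_1}$. If the weight is positive, then $\|y-z\|_\infty\le5/(2G)$. So $|\partial_1\tilde f(z)-\partial_1f(z)|\le(4L+1)/G\le\eta$. The second coordinate is symmetric.

The integers $G^2c_v$ have $m$ binary digits, where $m$ is polynomial, and they are computable from $v$ in polynomial time. For each residue class $o$ and digit position $0\le t<m$, let $S_{o,t}$ consist of the $v\in V$ in class $o$ whose digit $t$ is $1$. These $16m$ sets have membership circuits of polynomial size. Let $\delta_0$ be the least of their thresholds from Lemma 2.

Apply the lemma to $S_{o,t}$ with coefficient $2^{t-m}\delta_0$. Add the $16m$ functions and divide by $4m$. The result is $z_1^2+z_2^2+\delta\tilde f$ with $\delta=2^{-m}\delta_0G^2/(4m)\le1$. Each of the $16m$ bump terms is at most $\delta_0/2$, so $\delta\tilde f\le2\delta_0\le\frac12$. $\square$

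### 4.2 From Linear Programs to Markets

By (1), prices of Leontief goods solve a covering program in which goods are variables and agents are constraints. We bring an arbitrary LP model into this form. For a market with three groups of agents, let $\lambda(z)$ give weight $1+\rho z_1$ to group 1, weight $1+\rho z_2$ to group 2, and weight $1$ to group 3.

**Proposition 3.** *Given an LP model on $X$ with value $F$ and a rational $\rho>0$, one can construct in polynomial time an instance with three chores and three equally large groups of agents, each agent needing at most three goods, such that:*

*(a) For all $z\in X$, $\;h(\lambda(z))=\dfrac6{\rho^2}(3+\rho z_1+\rho z_2)-F(z)$.*

*(b) For any positive requirements, the weights of every CE are a positive multiple of $\lambda(z)$ for some $z\in X$.*

*Proof.* By introducing variables for partial sums, we may assume that each inequality involves at most three variables. By Cramer's rule, we may impose bounds of polynomial encoding length on all variables. After rescaling,

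$$F(z)=\min\{c\cdot\xi+c_0: A\xi\ge\beta,\ \xi\in[0,1]^m,\ \xi_1=z_1,\ \xi_2=z_2\}.$$

The slopes of $F$ are given by basic dual solutions. So we can compute $K_1\ge0$ of polynomial encoding length such that $F(z)+K_1(z_1+z_2)$ is nondecreasing in both coordinates on $X$. With $c'=c+K_1(e_1+e_2)$, it follows that

$$F(z)+K_1(z_1+z_2)=\min\{c'\cdot\xi+c_0:A\xi\ge\beta,\ \xi\in[0,1]^m,\ \xi_1\ge z_1,\ \xi_2\ge z_2\}.$$

**A Covering Program.** Replace the bounds $\xi_j\le1$ by new variables $\bar\xi_j\ge0$ with $\xi_j+\bar\xi_j=1$. Wherever $\xi_j$ has a negative coefficient in $A$, substitute $1-\bar\xi_j$ for it. Rewrite the constraints $\xi_k\ge z_k$ as

$$(1+\rho)\xi_k+\bar\xi_k\ge1+\rho z_k,\qquad k=1,2.\tag{10}$$

Apart from $\xi_j+\bar\xi_j\le1$, every constraint is now a lower bound on a nonnegative combination of at most three variables.

The dual feasible region does not depend on $z$. Choose $K$ of polynomial encoding length that exceeds all entries of its basic solutions, as well as $\|c'\|_\infty$ and $|c_0|+2K_1/\rho$. Drop the constraints $\xi_j+\bar\xi_j\le1$ and add $K\sum_j(\xi_j+\bar\xi_j-1)$ to the objective.

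The value cannot increase, since the old optimum remains feasible and pays no penalty. By Lagrangian duality it cannot decrease, since each penalty term is nonnegative and $K$ exceeds the optimal multipliers of the dropped constraints.

Writing $\pi=(\xi,\bar\xi)\ge0$, we have obtained a covering program with objective $s\cdot\pi$, where $s>0$. Its value is

$$F(z)+K_1(z_1+z_2)+K_0,\qquad\text{where }K_0=Km-c_0\ge2K_1/\rho.\tag{11}$$

Constraints with nonpositive right-hand side are redundant, and we delete them. We scale all remaining constraints other than (10) to have right-hand side $1$.

**Goods and Agents.** Create a good for each coordinate of $\pi$. For each constraint with left-hand side $\alpha\cdot\pi$, create an agent with $a_{ij}=\alpha_j/s_j$. Here $\alpha\ne0$, since the program is feasible. The two agents for (10) go into groups 1 and 2, respectively, and all others go into group 3. Replicate the first two agents until the groups are equally large. Under the substitution $p_j=s_j\pi_j$, the minimization in (1) for $\lambda(z)$ is our covering program. Hence $W(\lambda(z))$ equals (11).

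**Chores.** Define the positive numbers

$$D_1=D_2=\frac6{\rho^2}+\frac{K_1}\rho,\qquad D_3=\frac6{\rho^2}+K_0-\frac{2K_1}\rho.$$

The disutilities are as follows.

| | chore 1 | chore 2 | chore 3 |
|---|---|---|---|
| group 1 | $D_1$ | $(1+\rho)D_2$ | $D_3$ |
| group 2 | $(1+\rho)D_1$ | $D_2$ | $D_3$ |
| group 3 | $(1+\rho)D_1$ | $(1+\rho)D_2$ | $D_3$ |

For $z\in X$, group $k$ attains $\min_i\lambda_i(z)d_{ik}$. So $h(\lambda(z))=D_1(1+\rho z_1)+D_2(1+\rho z_2)+D_3-W(\lambda(z))$, which is (a).

For (b), the weights $\lambda_i=\max_kq_k/d_{ik}$ are positive and constant on each group. Entry by entry, the third row of the table lies between the first row and $1+\rho$ times the first row. So the weight of group 1 divided by that of group 3 lies in $[1,1+\rho]$. The same holds for group 2. $\square$

### 4.3 From Equilibria to KKT Points

*Proof (of Theorem 2).* Given an instance of the problem in Theorem 3, apply Proposition 2 with $\eta=\varepsilon_0/2$. Put

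$$\rho=\frac{\delta\varepsilon_0}{60+6L},\qquad\varepsilon=\rho^2.$$

By Proposition 2 and Lemma 1, we can compute an LP model with value $F$ and error $\rho^2$ for $Q+\delta\tilde f$. Since $0\le Q\le2$ on $X$, we have $|F|\le3$. Build the instance of Proposition 3, with equal incomes. It is negative because $h(\lambda(0))=18/\rho^2-F(0)>0$.

Consider an $\varepsilon$-CE, with actual requirements $b_i'$ summing to $B'$. The share of group $k$ in $B'$ is $(1+\theta_k)/3$, where $|\theta_k|\le3\varepsilon$. The weights are $\kappa\lambda(z)$ for some $\kappa>0$ and $z\in X$, and we can compute $z$ from the wages.

By Proposition 1(a), $h(\lambda(z))=B'/\kappa$, and for every $z'\in X$,

$$h(\lambda(z'))-h(\lambda(z))\le h(\lambda(z))\sum_{k=1,2}\frac{1+\theta_k}3\cdot\frac{\rho(z_k'-z_k)}{1+\rho z_k}.$$

Substituting Proposition 3(a) gives

$$F(z')-F(z)\ge g\cdot(z'-z),\qquad g_k=\frac6\rho-(1+\theta_k)\frac{6/\rho+2z_1+2z_2-\rho F(z)/3}{1+\rho z_k}.\tag{12}$$

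Note that $\partial_kQ(z)=6z_k-2z_1-2z_2\in[-4,4]$. For $\theta_k=0$, the number $g_k$ equals $(\partial_kQ(z)+\rho F(z)/3)/(1+\rho z_k)$, which is within $5\rho$ of $\partial_kQ(z)$. The term containing $\theta_k$ has absolute value at most $3\rho^2(6/\rho+5)\le20\rho$. Hence $|g_k-\partial_kQ(z)|\le25\rho$.

Suppose $z'=z\pm\rho e_k$ lies in $X$. Then $Q(z')-Q(z)=\pm\rho\,\partial_kQ(z)+2\rho^2$. The error bound for $F$ and the mean value theorem for $\tilde f$ give

$$F(z')-F(z)\le\pm\rho\,\partial_kQ(z)+4\rho^2+\delta\rho\big(\pm\partial_kf(z)+\eta+L\rho\big).$$

Comparing with (12), we obtain

$$\pm\partial_kf(z)\ge-\eta-L\rho-29\rho/\delta.\tag{13}$$

Obtain $\hat z$ from $z$ by rounding coordinates below $\rho$ to $0$ and coordinates above $1-\rho$ to $1$. This changes each partial derivative of $f$ by at most $2L\rho$. If $\hat z_k<1$, then $z+\rho e_k\in X$. If $\hat z_k>0$, then $z-\rho e_k\in X$. Finally,

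$$\eta+3L\rho+29\rho/\delta\le\varepsilon_0.$$

By (13), $\hat z$ is an $\varepsilon_0$-KKT point of $f$. $\square$

**Remark.** For SPLC goods, the cell decomposition of [16] cuts the space of wages into polynomially many regions. For Leontief goods, the space of wage ratios in our instances is still two-dimensional. Complementarity lets the goods market encode an exponentially fine grid within it.

## 5 Any Number of Chores

Finally, we show that further chores do not raise the complexity.

**Theorem 4.** *For negative instances with Leontief goods and any number of linear chores, computing an $\varepsilon$-CE with $\varepsilon$ given in binary is in CLS. For equal incomes, an $\varepsilon$-CE can be computed in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* Since CLS $=$ PPAD $\cap$ PLS [14], we show membership in both classes. Let $b_{\min}=\min_ib_i$.

**Local Search.** Given $\lambda\in\Lambda$, put $\omega_i=b_i/\lambda_i$. Compute a vertex of $P$ whose weight part $\lambda'$ minimizes $\omega\cdot\lambda'$. Proposition 1(b) gives a CE for the requirements $s_ib_i$, where

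$$s_i=\frac{\lambda_i'}{\lambda_i}\cdot\frac B{\omega\cdot\lambda'}.$$

We have $\sum_ib_is_i=B$ and $\omega\cdot\lambda'\le\omega\cdot\lambda=B$. Therefore

$$\varphi(\lambda')-\varphi(\lambda)\le\sum_ib_i\log s_i=-\sum_ib_i(s_i-1-\log s_i).$$

If $|s_i-1|\le\varepsilon$ for all $i$, we have found an $\varepsilon$-CE. Otherwise, moving to $\lambda'$ decreases $\varphi$ by at least $b_{\min}\varepsilon^2/4$.

As states, take the points of $\Lambda$ whose encoding length is within a polynomial bound valid for all vertices of $P$. As cost, take $\varphi$ computed to additive error $b_{\min}\varepsilon^2/16$ and scaled to an integer. This places the problem in PLS. On these states $|\varphi|/B$ is polynomially bounded. For equal incomes, the search therefore stops after a number of steps polynomial in the input size and $1/\varepsilon$.

**Fixed Points.** Compute $\lambda^\circ\in\Lambda$. Let $C$ be the ratio of the largest to the smallest disutility, and put $U=2C\max_i\lambda_i^\circ$. For $\lambda\in[\ell,U]^n$, let $\Gamma(\lambda)$ be the Euclidean projection of $\lambda-\nabla\varphi(\lambda)$ onto $\Lambda'=\Lambda\cap[\ell,U]^n$.

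The map $\Gamma$ is $(1+B/\ell^2)$-Lipschitz, and it is computable in polynomial time by convex quadratic programming [17]. Finding an almost fixed point of a polynomially computable and polynomially continuous self-map of a box is in PPAD [13, Proposition 2.2]. It thus suffices to obtain an $\varepsilon$-CE from any $\lambda$ for which $\lambda^+=\Gamma(\lambda)$ satisfies

$$\|\lambda^+-\lambda\|_\infty\le\frac{\varepsilon}{3(1/\ell+U/b_{\min})}.$$

Put $\omega=\nabla\varphi(\lambda)+\lambda^+-\lambda$. By optimality of the projection, $\lambda^+$ minimizes the linear function $\omega$ over $\Lambda'$. Moreover $|\omega_i\lambda_i^+/b_i-1|\le\varepsilon/3$, so $\omega>0$.

We claim that no upper bound is tight at $\lambda^+$. Let $q_k=\min_i\lambda_i^+d_{ik}$. The vector with entries $\max_kq_k/d_{ik}$ is at most $\lambda^+$ and lies in $\Lambda'$, so it equals $\lambda^+$. Thus the entries of $\lambda^+$ are within a factor $C$ of each other. If one of them were $U$, then $\lambda^+\ge2\lambda^\circ$, contradicting minimality.

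By convexity, $\lambda^+$ therefore minimizes $\omega$ over all of $\Lambda$. Proposition 1(b) yields a CE whose requirements satisfy

$$1-\varepsilon\le\frac{1-\varepsilon/3}{1+\varepsilon/3}\le\frac{b_i'}{b_i}\le\frac{1+\varepsilon/3}{1-\varepsilon/3}\le1+\varepsilon.\qquad\square$$

Together, Theorems 2 and 4 show that computing an $\varepsilon$-CE of a negative instance with Leontief goods and three linear chores, with $\varepsilon$ in binary, is CLS-complete.
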